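\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Split}{\textsc{Split}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}
\title{The Size of Coresets for Projective Clustering\\ with Many Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projective clustering asks for $k$ linear subspaces of dimension $j$ that minimize the sum of squared distances to $n$ given points in $\REAL^d$. For $j\geq2$, the known worst-case bounds on its coresets are either exponential in $k$, or allow an additive error $\delta\sum_p\norm{p}^2$ and are polynomial in $1/\delta$. We show that both costs can be avoided at once. Let $L=\ln(2/\delta)$. Every real input has a weighted subset of size
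\[
(kjL)^{O(1)}\,\eps^{-4}\exp\Big(\sqrt{2(j-1)L\ln\lceil 2kL\rceil}\Big)
\]
that approximates the cost of every $k$ such subspaces with relative error $\eps$ and this additive error. A randomized algorithm finds it in $nd\cdot k^{O(j)}L^{O(1)}$ arithmetic operations. We prove that the exponent is optimal, including its leading constant, when $j\geq2$, $\ln L=o(\ln k)$ and $j\ln k=o(L)$.

For integer points no additive error is needed. If their norms are $n^{O(1)}$ and $j,\eps$ are fixed, we obtain coresets of size $n^{o(1)}$ for every $k=n^{o(1)}$, also for affine subspaces. The earlier bounds were smaller than $n$ only for $k=O(\log n)$.
\end{abstract}

\section{Introduction}

\paragraph{Projective clustering}
The input is a set $P$ of $n$ points in $\REAL^d$. A solution is a union of $k$ subspaces of dimension $j$, and its cost is the sum of squared distances from the points to this union. The case $k=1$ is low-rank approximation. With affine subspaces, $j=0$ gives $k$-means and $j=1$ gives $k$-line means.

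\paragraph{Coresets}
A coreset is a small weighted subset of $P$ on which every solution has nearly the same cost as on $P$. The standard construction samples each point according to its \emph{sensitivity}, which is its largest possible share of the cost~\cite{LS10,FL11}. For $k$-means and for low-rank approximation, the size is polynomial in the number of centers or in the rank; see~\cite{FSS20}. General projective clustering is different. For the maximum distance, Har-Peled showed that even two planes in $\REAL^3$ admit no small coreset~\cite{HP04}. For $k$ affine lines, coresets exist~\cite{FFS06,VX12b}, but their size must be exponential in $k$ on unrestricted inputs~\cite{HP06}. A general positive result therefore has to depend on the data or allow an additive error.

\paragraph{Coresets from lines}
Our starting point is the work of Statman, Rozenberg and Feldman~\cite{SRF20}, whose goal is to avoid this exponential dependence. They choose lines through the origin by a variant of $k$-means++ and represent the input by these lines. The size of their summary is governed by the least number $m^*$ of lines whose cost is an $O(\eps)$ fraction of the optimal cost of $k$ subspaces. Thus the lines must fit the data much better than the subspaces do. In the worst case $m^*$ is close to $n$, as for $n\gg kj$ orthonormal vectors.

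\paragraph{Coresets for integer points}
Edwards and Varadarajan~\cite{EV05} showed that coresets for the maximum distance do exist when the coordinates are integers of magnitude at most $\Delta$. Varadarajan and Xiao~\cite{VX12a,VX12b} extended this to sums of distances; see also~\cite{FSS20}. The best bound that we know of is $(8j^3\log(d\Delta))^{O(jk)}\log n$, stated by Tukan, Wu, Zhou, Braverman and Feldman~\cite{TWZBF22}. All these bounds are at least exponential in $k$. Feldman and Langberg~\cite{FL11} use a sample of polynomial size, but their summary also contains the projections of all the $n$ points on a few subspaces.

\paragraph{Additive error}
Suppose instead that an additive error of $\delta\sum_p\norm{p}^2$ is allowed. Then sampling by squared length, as in~\cite{FKV04}, gives a coreset whose size is polynomial in $k$ and $j$ and nearly linear in $1/\delta$ (see Lemma~\ref{sampling}). For the result to be informative, the additive error has to be below the optimal cost. Hence $1/\delta$ plays the role of a signal-to-noise ratio, and this coreset is large exactly when the subspaces explain the data well.

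\subsection{Our contribution}
Call a weighted subset an \emph{$(\eps,\delta)$-coreset} if, for every solution, its error is at most $\eps$ times the sum of the true cost and $\delta\sum_p\norm{p}^2$. If the optimal cost is at least $\delta\sum_p\norm{p}^2$, this is a purely relative error of $2\eps$. Let $L=\ln(2/\delta)$. We prove the following.
\begin{enumerate}
\item \textbf{An upper bound for every real input} (Theorem~\ref{main}). There is an $(\eps,\delta)$-coreset of size
\[
(kjL)^{O(1)}\,\eps^{-4}\exp\Big(\sqrt{2(j-1)L\ln\lceil 2kL\rceil}\Big),
\]
and it can be computed with probability $9/10$ in $nd\cdot k^{O(j)}L^{O(1)}$ operations. The size depends on neither $n$ nor $d$. For fixed $j$ and $\eps$ and every fixed $\xi>0$, it is at most $k^{O(1)}\delta^{-\xi}$.
\item \textbf{A matching lower bound for large $k$} (Theorem~\ref{tight}). If $j\geq2$, $\ln L=o(\ln k)$ and $j\ln k=o(L)$, the optimal worst-case size for $\eps=1/2$ is
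\[
\exp\Big((1+o(1))\sqrt{2(j-1)L\ln k}\Big).
\]
For all $j\geq2$ and $k\geq L^2$ it is $\exp\big(\Theta(\min\{L,\sqrt{jL\ln k}\})\big)$, up to factors polynomial in $kj$. The lower bounds also hold for the number of bits in any summary with the same guarantee.
\item \textbf{Purely relative error for integer points} (Corollary~\ref{integer}). For fixed $j$ and $\eps$, and integer points of norm $n^{O(1)}$, there is a coreset with no additive error, for linear or for affine subspaces, of size
\[
k^{O(1)}\exp\Big(O\big(\sqrt{\log n\cdot\log(k\log n)}\big)\Big).
\]
This is $n^{o(1)}$ whenever $k=n^{o(1)}$.
\end{enumerate}
We do not claim optimality for small $k$; for constant $k$ and integer points the earlier polylogarithmic bounds are better than ours. The polynomial factors are not optimized.

The main observation is that \emph{a large total sensitivity forces a proportionally large drop in volume}. If a set near a subspace has total sensitivity $t$, then some subset keeps a $1/k$ fraction of $t$, while the determinant of its second moment is smaller by a factor of about $t$. This can be repeated $\log_k t$ times, for a total drop of about $\exp(\ln^2t/(2\ln k))$. Comparing with the available range of determinants bounds $t$.

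Volume and determinant potentials have been used for outlier removal~\cite{DV04} and for online leverage scores~\cite{CMP16}. The other known tools that we use are credited where they appear.

\section{Total sensitivity of $k$ $j$-subspaces}
In this section we fix the notation and prove the observation above in its simplest form; see Theorem~\ref{total}. Throughout, $k\geq2$ and $j\geq1$ are integers, $\eps,\delta\in(0,1/2]$ and $L=\ln(2/\delta)$. Sets of points may contain repetitions. We assume $d>j$, since appending zero coordinates only adds solutions. Running times count operations on real numbers, and an eigendecomposition of an $O(j)\times O(j)$ matrix is charged $j^{O(1)}$ operations.

\begin{Definition}[query, cost and mass]
A \emph{query} $S$ is a union of $k$ linear subspaces of dimension at most $j$. An \emph{affine query} is a union of $k$ affine subspaces of dimension at most $j$. For a finite set $X\subset\REAL^d$ let
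\[
\cost(X,S)=\sum_{p\in X}\dist^2(p,S),\qquad W(X)=\sum_{p\in X}\norm{p}^2 .
\]
We call $W(X)$ the \emph{mass} of $X$, and write $\opt=\min_S\cost(P,S)$, where $S$ ranges over the queries. A query divides $X$ into $k$ \emph{clusters}, by assigning each point to a nearest subspace. For linear queries we discard zero points and write $\hat p=p/\norm{p}$.
\end{Definition}

\begin{Definition}[coreset]\label{defcore}
A subset $C\subseteq P$ with weights $w:C\to[0,\infty)$ is an \emph{$(\eps,\delta)$-coreset} if for every query $S$,
\[
\Big|\sum_{p\in C}w(p)\dist^2(p,S)-\cost(P,S)\Big|\leq\eps\big(\cost(P,S)+\delta W(P)\big).
\]
An $(\eps,0)$-coreset is defined by the same inequality with $\delta=0$. For affine queries we assume that $P$ lies in the ball of radius $R$ around the origin, and replace $W(P)$ by $nR^2$.
\end{Definition}

\begin{Definition}[sensitivity bound]
Let $\lambda\geq0$. A function $s$ on $X$ is a \emph{$\lambda$-sensitivity bound} for $X$ if
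$\dist^2(p,S)\leq s(p)(\cost(X,S)+\lambda)$ for every $p\in X$ and every query $S$. The same term is used for affine queries. We write $s(Y)=\sum_{p\in Y}s(p)$.
\end{Definition}

\begin{Lemma}\label{det}
Let $0\prec M'\preceq M$, and suppose that $u^TM'u\leq\theta\, u^TMu$ for some $u\neq0$. Then $\det M'\leq\theta\det M$.
\end{Lemma}
\begin{proof}
The eigenvalues of $M^{-1/2}M'M^{-1/2}$ lie in $(0,1]$, and the smallest is at most $\theta$.
\end{proof}

\begin{Theorem}\label{total}
Every finite $P\subset\REAL^d$ has a $\delta W(P)$-sensitivity bound $s$ with
\[
s(P)\leq 2k(j+1)\exp\Big(\sqrt{2(jL+1)\ln k}\Big).
\]
\end{Theorem}
\begin{proof}
Let $Z(S)=\cost(P,S)+\delta W(P)$ and $s(p)=\max_S\dist^2(p,S)/Z(S)$. The maximum exists by compactness. Let $z=\opt+\delta W(P)$, so that $z\leq Z(S)$ for every $S$.

Fix a cluster $X_0$ of an optimal query. For $X\subseteq X_0$ let $A_X=zI+\sum_{p\in X}pp^T$. The eigenvalues of $\sum_{p\in X}pp^T$ are at most $z/\delta$, and all but the largest $j$ of them sum to at most $\opt\leq z$. Hence
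\begin{equation}\label{range}
\sum_{p\in X}p^TA_X^{-1}p\leq j+1,\qquad 1\leq\det(A_X/z)\leq e^{jL+1}.
\end{equation}
Suppose that $s(X)>0$. By \eqref{range}, some $p\in X$ with $s(p)>0$ satisfies $p^TA_X^{-1}p\leq(j+1)s(p)/s(X)$. Let $S$ attain the maximum in $s(p)$. One of the clusters $Y$ of $X$ under $S$ has $s(Y)\geq s(X)/k$. Let $F$ be its subspace, and let $u\perp F$ be the unit vector with $\ip{u}{p}=\dist(p,F)$. By the Cauchy--Schwarz inequality,
\[
s(p)Z(S)\leq\ip{u}{p}^2\leq(p^TA_X^{-1}p)(u^TA_Xu)\leq\frac{(j+1)s(p)}{s(X)}\,u^TA_Xu .
\]
On the other hand, $|\ip{u}{x}|\leq\dist(x,S)$ for $x\in Y$, so $u^TA_Yu\leq z+\cost(P,S)\leq2Z(S)$. Lemma~\ref{det} now gives
\[
\det A_Y\leq\frac{2(j+1)}{s(X)}\det A_X .
\]
Assume that $s(X_0)>2(j+1)$, and write $s(X_0)=2(j+1)e^y$. Apply the last step repeatedly, starting from $X_0$. Step $i=0,1,\ldots$ reduces the logarithm of the determinant by at least $y-i\ln k$. By \eqref{range},
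\[
\frac{y^2}{2\ln k}\leq\sum_{i\geq0}\max\{y-i\ln k,\,0\}\leq jL+1 .
\]
Summing the resulting bound on $s(X_0)$ over the $k$ optimal clusters proves the theorem.
\end{proof}

\section{Splitting a subspace into spread sets}\label{secsplit}
The proof of Theorem~\ref{total} optimizes over all queries. In this section we replace the optimization by sampling, for points that lie in one $j$-dimensional subspace. We also replace $j$ by $j-1$ in the exponent, which is the correct value. The result is Algorithm~\ref{algsplit}. Its parameters are
\begin{gather*}
\lambda=\delta W(P),\qquad r=16j,\qquad \gamma=16rjk^2,\qquad B=\lceil2kL\rceil,\\
h=\Big\lfloor\sqrt{2(j-1)L/\ln B}\Big\rfloor+1,\qquad T=\big\lceil2k^r\ln(20B^{h+3})\big\rceil .
\end{gather*}

\begin{Definition}[draw]
A \emph{draw} from $X$ is a sequence $q_1,\ldots,q_r$ of independent unit vectors, each obtained by picking $p\in X$ with probability $\norm{p}^2/W(X)$ and taking $\hat p$. The \emph{ellipsoid} of a sequence of vectors is
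$E(q_1,\ldots,q_r)=\{\sum_ic_iq_i:\sum_ic_i^2\leq1\}$.
\end{Definition}

If $X^*\subseteq X$ and $W(X^*)\geq W(X)/k$, then with probability at least $k^{-r}$ all the picked points belong to $X^*$. Conditioned on this event, the draw is a draw from $X^*$. The next lemma is the leave-one-out argument for leverage scores; compare~\cite{CLMMPS15}.

\begin{Lemma}\label{loo}
Let $q_1,\ldots,q_{r+1}$ be independent and identically distributed vectors in a space of dimension at most $j$. Then $\Pr[q_{r+1}\notin E(q_1,\ldots,q_r)]\leq1/8$.
\end{Lemma}
\begin{proof}
Let $Q$ be the matrix with columns $q_1,\ldots,q_{r+1}$, and let $G$ be the orthogonal projection of $\REAL^{r+1}$ on its row space. From $Q=QG$ and $G^2=G$ we get
\[
(1-G_{ii})q_i=\sum_{l\neq i}G_{li}q_l,\qquad\sum_{l\neq i}G_{li}^2=G_{ii}(1-G_{ii}).
\]
So if $G_{ii}\leq1/2$, then $q_i$ lies in the ellipsoid of the other $r$ vectors. As $\tr G\leq j$, at most $2j$ indices have $G_{ii}>1/2$. By symmetry, the probability in question is at most $2j/(r+1)$.
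\end{proof}

For the rest of the section, $V$ is a $j$-dimensional subspace and $X\subset V$ satisfies $W(X)\leq W(P)$.

\begin{Definition}[spread set and potential]
Let $M_X=\lambda I+\sum_{p\in X}pp^T$, as an operator on $V$. The set $X$ is \emph{$\eta$-spread} if $M_Y\succeq\eta M_X$ for every $Y\subseteq X$ with $W(Y)\geq W(X)/k$. Let
\[
\psi(X)=\frac{\det M_X}{\lambda^{j-1}\norm{M_X}}
\]
be the product of the $j-1$ smallest eigenvalues of $M_X/\lambda$.
\end{Definition}

Note that $1\leq\psi(Y)\leq\psi(X)\leq e^{(j-1)L}$ for $Y\subseteq X$.

\begin{Lemma}\label{spread}
If $X$ is $\eta$-spread, then $\sigma(p)=p^TM_X^{-1}p/\eta$ is a $\lambda$-sensitivity bound for $X$.
\end{Lemma}
\begin{proof}
Let $p\in X$ and let $S$ be a query with $p\notin S$. Let $Y$ be a cluster of $X$ with $W(Y)\geq W(X)/k$, and let $F$ be its subspace. Take the unit vector orthogonal to $F$ whose inner product with $p$ is $\dist(p,F)$, and let $u$ be its projection on $\spn(Y\cup\{p\})$. Then $\norm{u}\leq1$, $\ip{u}{p}\geq\dist(p,S)$ and $\sum_{x\in Y}\ip{u}{x}^2\leq\cost(X,S)$. Therefore
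\begin{equation}\label{spreadeq}
\ip{u}{p}^2\leq(p^TM_X^{-1}p)(u^TM_Xu)\leq\sigma(p)\,u^TM_Yu\leq\sigma(p)\big(\cost(X,S)+\lambda\norm{u}^2\big),
\end{equation}
which proves the lemma.
\end{proof}

\begin{Lemma}\label{find}
Suppose that $X$ is not $\eta$-spread. Let $E$ be the ellipsoid of a draw from $X$, and let $Y=\{p\in X:\hat p\in E\}$. With probability at least $k^{-r}/2$,
\[
W(Y)\geq\frac{W(X)}{2k}\qquad\text{and}\qquad\psi(Y)\leq\gamma\eta\,\psi(X).
\]
\end{Lemma}
\begin{proof}
There are $X^*\subseteq X$ with $W(X^*)\geq W(X)/k$ and $u\in V$ with $u^TM_{X^*}u<\eta\,u^TM_Xu$. Condition on the draw being from $X^*$, and let $q$ be one more vector picked in the same way from $X^*$. Put
\[
\beta=\mathbb{E}\ip{u}{q}^2=\frac1{W(X^*)}\sum_{p\in X^*}\ip{u}{p}^2 .
\]
By Lemma~\ref{loo} and Markov's inequality, the event
\[
q\in E\quad\text{and}\quad\sum_i\ip{u}{q_i}^2\leq8r\beta
\]
has probability at least $3/4$. So with probability at least $1/2$ over the draw, it has probability at least $1/2$ over $q$. Fix such a draw. Then $W(Y)\geq W(X^*)/2$, which is the first claim.

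By the Cauchy--Schwarz inequality, every $p\in Y$ satisfies $\ip{u}{\hat p}^2\leq8r\beta$. Hence
\[
\sum_{p\in Y}\ip{u}{p}^2\leq8r\beta W(X)\leq8rk\sum_{p\in X^*}\ip{u}{p}^2,
\]
and so $u^TM_Yu\leq8rk\eta\,u^TM_Xu$. By Lemma~\ref{det}, $\det M_Y\leq8rk\eta\det M_X$. The second claim follows, since
\[
\norm{M_X}\leq\lambda+W(X)\leq2kj\big(\lambda+W(Y)/j\big)\leq2kj\norm{M_Y}.\qedhere
\]
\end{proof}

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\caption{\Split$(X,i)$; see Lemma~\ref{splitlem}}\label{algsplit}
\Input{A set $X$ of nonzero points in a $j$-dimensional subspace, and a depth $i\geq0$.}
\Output{A number $\sigma(p)$ for every $p\in X$.}
\While{$W(X)>\lambda$}{
Make $T$ draws from $X$. For each, with ellipsoid $E$, let $Y=\{p\in X:\hat p\in E\}$\;
\eIf{one of these sets has $W(Y)\geq W(X)/(2k)$ and $\psi(Y)\leq B^{i-h}\psi(X)$}{
Call \Split$(Y,i+1)$ and set $X\gets X\setminus Y$\;
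}{
Exit the loop\;
}
}
For every remaining $p\in X$, set $\sigma(p)\gets\gamma B^{h-i}\,p^TM_X^{-1}p$\;
\end{algorithm}

We call an iteration of the loop in Algorithm~\ref{algsplit} a \emph{round}. Let $\eta_i=B^{i-h}/\gamma$. A round at depth $i$ \emph{fails} if it exits the loop although $X$ is not $\eta_i$-spread. By Lemma~\ref{find}, given the past, a round fails with probability at most
\begin{equation}\label{failprob}
(1-k^{-r}/2)^T\leq\frac1{20B^{h+3}} .
\end{equation}

\begin{Lemma}\label{splitlem}
The following hold for a call to \Split$(X,0)$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Every call in the recursion has at most $B$ rounds and has depth less than $h$.
\item $\sigma(X)\leq\gamma jhB^h$.
\item If no round fails, then $\sigma$ is a $\lambda$-sensitivity bound for $X$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) A round that does not exit removes at least a $1/(2k)$ fraction of the remaining mass. After $B$ such rounds the mass is at most $e^{-L}W(P)<\lambda$. Since $\psi$ is monotone, the input $Y$ of a call at depth $h$ would satisfy
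\[
\psi(Y)\leq B^{-h}B^{-(h-1)}\cdots B^{-1}\,e^{(j-1)L}\leq B^{-h^2/2}e^{(j-1)L}<1,
\]
which is impossible.

(ii) There are at most $B^i$ calls at depth $i$. Since $\sum_{p\in Y}p^TM_Y^{-1}p\leq j$ for every $Y$, the last line of each contributes at most $\gamma jB^{h-i}$. Sum over $i<h$.

(iii) The set that reaches the last line at depth $i$ is $\eta_i$-spread. If the loop was exited by a round, this holds because the round did not fail. Otherwise the set has mass at most $\lambda$, and such a set is $1/2$-spread. Apply Lemma~\ref{spread}, and note that the cost of a subset of $X$ is at most the cost of $X$.
\end{proof}

\section{Coresets for $k$ $j$-subspaces}
In this section we cover a general input by a few subspaces, apply \Split{} in each of them, and sample; see Theorem~\ref{main}. The covering follows the peeling approach to bi-criteria approximation~\cite{FFSS07,FL11}. The passage from projected points to the original ones is that of~\cite{VX12b}. Let $\alpha=40(r+1)k$.

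\begin{Definition}[candidate]
Let $X\subseteq P$ and let $q_1,\ldots,q_r$ be a draw from $X$. Let $V$ be a $j$-dimensional subspace that minimizes $\sum_i\dist^2(q_i,V)$. Let $\tau$ be the least number for which $Y=\{p\in X:\dist^2(\hat p,V)\leq\tau\}$ has mass at least $W(X)/(2k)$. The pair $(Y,V)$ is the \emph{candidate} of the draw.
\end{Definition}

\begin{Lemma}\label{cand}
With probability at least $k^{-r}/2$, the candidate satisfies $\cost(Y,V)\leq\alpha\cdot\opt$.
\end{Lemma}
\begin{proof}
Under an optimal query for $P$, some cluster $X^*$ of $X$ has mass at least $W(X)/k$. Let $F$ be its subspace. Condition on the draw being from $X^*$, and let $q$ be one more vector picked from $X^*$. Then
\[
\beta:=\mathbb{E}\,\dist^2(q,F)=\frac{\cost(X^*,F)}{W(X^*)}\leq\frac{k\cdot\opt}{W(X)} .
\]
Let $a=\dist(q,F)$ and $b=(\sum_i\dist^2(q_i,F))^{1/2}$, and let a prime denote projection on $F$. By Lemma~\ref{loo} and Markov's inequality, with probability at least $3/4$ we have both $q'\in E(q_1',\ldots,q_r')$ and $a^2+b^2\leq8(r+1)\beta$. In this case,
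\[
\dist(q,V)\leq a+\Big(\sum_i\dist^2(q_i',V)\Big)^{1/2}\leq a+b+\Big(\sum_i\dist^2(q_i,V)\Big)^{1/2}\leq a+2b,
\]
where the last step uses the choice of $V$. Thus $\dist^2(q,V)\leq5(a^2+b^2)\leq40(r+1)\beta$.

With probability at least $1/2$ over the draw, this bound holds for at least half of the mass of $X^*$. Then $\tau\leq40(r+1)\beta$, and $\cost(Y,V)\leq\tau W(X)\leq\alpha\cdot\opt$.
\end{proof}

For the sampling step we use the following published result.

\begin{Theorem}[Li, Long and Srinivasan~\cite{LLS01}]\label{lls}
Consider a class of functions with values in $[0,1]$ and pseudo-dimension $D\geq1$ on a finite probability space. Let $\eps,\nu\in(0,1/2]$. For an independent sample of size at least $c_0D\ln(1/\nu)/(\eps^2\nu)$, where $c_0$ is an absolute constant, the following holds with probability at least $0.99$. For every function in the class, its mean $\mu$ and its sample mean $\hat\mu$ satisfy $|\hat\mu-\mu|\leq\eps(\nu+\mu+\hat\mu)$.
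\end{Theorem}

The next lemma combines sensitivity sampling~\cite{LS10,FL11} with the dimension reduction of~\cite{FSS20}. The reduction is used only in the analysis, so the output is a subset of the input.

\begin{Lemma}\label{sampling}
Let $\lambda\geq0$, and let $s>0$ be a $\lambda$-sensitivity bound for $P$, for linear or for affine queries, with $t=s(P)\geq2$. Pick
\[
m=\big\lceil c\,\eps^{-4}k^2j^2\ln k\cdot t\ln t\big\rceil
\]
points independently, where $c$ is a large absolute constant. Each pick is $p$ with probability $s(p)/t$, and receives the weight $t/(ms(p))$. With probability at least $0.95$, for every query $S$ of that kind, the weighted cost of the sample differs from $\cost(P,S)$ by at most $\eps(\cost(P,S)+\lambda)$.
\end{Lemma}
\begin{proof}
Let $Z(S)=\cost(P,S)+\lambda$. It suffices to prove an error of $O(\eps)Z(S)$. Queries with $Z(S)=0$ have no error. Let $S^*$ minimize $Z$, and put $Z^*=Z(S^*)$ and $K=k(j+1)$.

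Project $P$ on the orthogonal complement of $\spn S^*$, and take the top $\lceil K/\eps^2\rceil$ principal directions of the projected points (all of them, if there are fewer). Let $H$ be spanned by these directions and by $S^*$, so $\dim H=O(kj/\eps^2)$. Write $p=p_H+p_\perp$ with $p_H\in H$ and $p_\perp\perp H$, and let $\Sigma=\sum_pp_\perp p_\perp^T$. Then
\begin{equation}\label{tail}
\tr\Sigma\leq Z^*,\qquad\norm{\Sigma}\leq\eps^2Z^*/K,\qquad\norm{p_\perp}^2\leq\dist^2(p,S^*)\leq s(p)Z^* .
\end{equation}

\emph{Outside $H$.} Let $\hat\Sigma$ be the weighted sum of $p_\perp p_\perp^T$ over the sample. Both $\mathbb{E}\norm{\hat\Sigma-\Sigma}_F^2$ and $\mathbb{E}(\tr\hat\Sigma-\tr\Sigma)^2$ are at most
\[
\frac tm\sum_p\frac{\norm{p_\perp}^4}{s(p)}\leq\frac{t(Z^*)^2}m .
\]
So with probability at least $0.98$,
\begin{equation}\label{tailhat}
\norm{\hat\Sigma-\Sigma}_F\leq\eps^2Z^*/\sqrt K,\qquad|\tr\hat\Sigma-\tr\Sigma|\leq\eps Z^* .
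\end{equation}

\emph{Inside $H$.} Let $G(S)=\sum_p\dist^2(p_H,S)$, and let $\hat G(S)$ be the corresponding weighted sum over the sample. We have $\dist^2(p_H,S)\leq2\dist^2(p,S)+2\norm{p_\perp}^2$. By \eqref{tail}, it follows that $G(S)\leq4Z(S)$ and that
\[
g_S(p)=\frac{\dist^2(p_H,S)}{4s(p)Z(S)}
\]
takes values in $[0,1]$. Its mean is $G(S)/(4tZ(S))\leq1/t$.

For $y\in H$, the squared distance from $y$ to an affine subspace of dimension at most $j$ has the form $\norm{y}^2-\sum_{i=1}^j\ip{a_i}{y}^2+\ip{a_0}{y}+b$, with $a_0,\ldots,a_j\in H$ and $b\in\REAL$. Treat $Z(S)$ as one more parameter. A condition $g_S(p)\geq x$ is then a conjunction of $k$ inequalities of degree two in $v=O(k^2j^2/\eps^2)$ real parameters. By Warren's bound~\cite{W68}, $q\geq v$ polynomials of degree two in $v$ variables have $(O(q/v))^v$ sign patterns. Hence the pseudo-dimension of $\{g_S\}$ is $O(v\ln k)$. Theorem~\ref{lls} with $\nu=1/t$ shows that, with probability at least $0.99$,
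\begin{equation}\label{head}
|\hat G(S)-G(S)|\leq24\eps Z(S)\quad\text{for every }S.
\end{equation}

\emph{Combining the two parts.} Fix $S$, and let $\Pi$ be the projection on $(H+\spn S)\cap H^\perp$, which has rank at most $K$. For $x\in S$,
\[
\norm{p-x}^2=\norm{p_\perp}^2+\norm{p_H-x}^2+2\ip{p_H-x}{\Pi p_\perp}.
\]
The absolute value of the last term is at most $\eps\norm{p_H-x}^2+\norm{\Pi p_\perp}^2/\eps$. Minimizing over $x\in S$ gives
\begin{equation}\label{decomp}
\big|\dist^2(p,S)-\norm{p_\perp}^2-\dist^2(p_H,S)\big|\leq\eps\,\dist^2(p_H,S)+\norm{\Pi p_\perp}^2/\eps .
\end{equation}
By \eqref{tail} and \eqref{tailhat}, $\tr(\Pi\Sigma)\leq\eps^2Z^*$ and $\tr(\Pi\hat\Sigma)\leq2\eps^2Z^*$. Sum \eqref{decomp} over $P$ and over the weighted sample. The two costs are within $O(\eps)Z(S)$ of $\tr\Sigma+G(S)$ and of $\tr\hat\Sigma+\hat G(S)$, respectively. These two numbers differ by $O(\eps)Z(S)$, by \eqref{tailhat} and \eqref{head}.
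\end{proof}

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\caption{\textsc{Projective-Coreset}$(P,k,j,\eps,\delta)$; see Theorem~\ref{main}}\label{algmain}
\Input{A finite set $P$ of nonzero points, integers $k\geq2$, $j\geq1$, and $\eps,\delta\in(0,1/2]$.}
\Output{A weighted subset of $P$.}
$X\gets P$ and $\lambda\gets\delta W(P)$\;
\While{$W(X)>\lambda$}{
Make $T$ draws from $X$, and let $(Y,V)$ be the candidate with the least $\cost(Y,V)$\;
Let $Y'$ be the set of nonzero projections $p'$ of the points $p\in Y$ on $V$\;
$\sigma\gets$ \Split$(Y',0)$\;
For every $p\in Y$, set $s(p)\gets2\alpha\dfrac{\norm{p-p'}^2}{\cost(Y,V)}+4(1+\alpha)\sigma(p')$, where $0/0=0$ and $\sigma(0)=0$\;
$X\gets X\setminus Y$\;
}
For every remaining $p\in X$, set $s(p)\gets\norm{p}^2/\lambda$\;
If $s(P)<2$, scale $s$ so that $s(P)=2$\;
\Return the sample of Lemma~\ref{sampling}, or $P$ with unit weights if $m\geq n$\;
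\end{algorithm}

\begin{Theorem}[Coreset for projective clustering]\label{main}
Let $P$ be a set of $n$ points in $\REAL^d$. Let $k\geq2$, $j\geq1$, $\eps,\delta\in(0,1/2]$ and $L=\ln(2/\delta)$. With probability at least $9/10$, Algorithm~\ref{algmain} returns an $(\eps,\delta)$-coreset of $P$. Its size is at most
\[
(kjL)^{O(1)}\,\eps^{-4}\exp\Big(\sqrt{2(j-1)L\ln\lceil2kL\rceil}\Big),
\]
and it is computed in $nd\cdot k^{O(j)}L^{O(1)}$ operations.
\end{Theorem}
\begin{proof}
As in Lemma~\ref{splitlem}(i), the loop of Algorithm~\ref{algmain} has at most $B$ rounds. Say that such a round fails if $\cost(Y,V)>\alpha\cdot\opt$. By Lemma~\ref{cand}, the bound \eqref{failprob} applies to these rounds too. Together with the rounds of \Split{} there are at most $B+B^2\sum_{i<h}B^i\leq B^{h+3}$ rounds. So with probability at least $0.95$ none fails, and we assume this.

\emph{Correctness.} Fix a query $S$ and let $Z=\cost(P,S)+\lambda$. Suppose that $p$ is removed with the pair $(Y,V)$. Since $\cost(Y,V)\leq\alpha Z$, we have
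\[
\cost(Y',S)+\lambda\leq2\cost(Y,S)+2\cost(Y,V)+\lambda\leq2(1+\alpha)Z .
\]
By Lemma~\ref{splitlem}(iii),
\[
\dist^2(p,S)\leq2\norm{p-p'}^2+2\dist^2(p',S)\leq2\norm{p-p'}^2+4(1+\alpha)\sigma(p')Z\leq s(p)Z .
\]
A point that is never removed satisfies $\dist^2(p,S)\leq\norm{p}^2\leq s(p)Z$. Thus $s$ is a $\lambda$-sensitivity bound for $P$, and Lemma~\ref{sampling} applies.

\emph{Size.} By Lemma~\ref{splitlem}(ii),
\[
s(P)\leq1+B\big(2\alpha+4(1+\alpha)\gamma jhB^h\big).
\]
The numbers $B,\alpha,\gamma,h$ are $(kjL)^{O(1)}$, and $B^h\leq B\exp\big(\sqrt{2(j-1)L\ln B}\big)$. Substituting in Lemma~\ref{sampling} gives the stated size.

\emph{Time.} Each of the at most $BT$ candidates takes $nd\cdot j^{O(1)}$ operations, using linear-time weighted selection for $\tau$. In \Split, a draw from $X$ is processed in $|X|\cdot j^{O(1)}$ operations, and the inputs of the calls at one depth are disjoint. So all these calls take $hBTn\cdot j^{O(1)}$ operations. The final sample takes $O(n)$ operations. Finally, $T=k^{O(j)}L^{O(1)}$.
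\end{proof}

For every $\xi>0$, the exponential factor in Theorem~\ref{main} is at most $(2/\delta)^{\xi}B^{(j-1)/(2\xi)}$, by the inequality of arithmetic and geometric means. This gives the bound $k^{O(1)}\delta^{-\xi}$ stated in the introduction.

\begin{Corollary}[Affine subspaces]\label{affine}
Theorem~\ref{main} holds for affine queries, in the sense of Definition~\ref{defcore}, with $j$ in place of $j-1$ in the exponent.
\end{Corollary}
\begin{proof}
Let $\tilde P$ consist of the points $\tilde p=(p,R)\in\REAL^{d+1}$, so $W(\tilde P)\leq2nR^2$. Compute as above a $\delta W(\tilde P)$-sensitivity bound $\tilde s$ for $\tilde P$, with subspaces of dimension $j+1$.

For an affine subspace $F$ at distance $b$ from the origin, let $\tilde F=\spn\{(x,R):x\in F\}$. Then
\begin{equation}\label{lift}
\dist^2(\tilde p,\tilde F)\leq\dist^2(p,F)\leq(1+b^2/R^2)\,\dist^2(\tilde p,\tilde F).
\end{equation}
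The first inequality is clear. For the second, let $u$ be a unit vector such that $\ip{u}{x}$ equals a constant $a$ on $F$ and $\ip{u}{p}-a=\dist(p,F)$. Then $|a|\leq b$, the vector $(u,-a/R)$ is orthogonal to $\tilde F$, and its inner product with $\tilde p$ is $\dist(p,F)$.

Let $S$ be an affine query. If $\dist(0,S)>3R$, the distances of all the points from $S$ agree up to a factor of two, so $\dist^2(p,S)\leq4\cost(P,S)/n$. Otherwise every point is within $4R$ of $S$, and we may discard the subspaces of $S$ with $b>5R$. Then \eqref{lift} gives
\[
\dist^2(p,S)\leq26\,\tilde s(\tilde p)\big(\cost(P,S)+2\delta nR^2\big).
\]
Hence $52\tilde s(\tilde p)+4/n$ is a $\delta nR^2$-sensitivity bound for affine queries. Apply Lemma~\ref{sampling}.
\end{proof}

\begin{Corollary}[Integer points]\label{integer}
Let $P\subset\mathbb{Z}^d$ consist of $n$ points of norm at most $\Delta$, where $\Delta\geq2$ is an integer. Let $L_0=\ln(2n)+j\ln\Delta$. For linear or for affine queries, an $(\eps,0)$-coreset of size
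\[
(kL_0)^{O(1)}\,\eps^{-4}\exp\Big(O\big(\sqrt{jL_0\ln(kL_0)}\big)\Big)
\]
can be computed with probability at least $9/10$ in $nd\cdot k^{O(j)}L_0^{O(1)}$ operations.
\end{Corollary}
\begin{proof}
We begin with linear queries. Take $i\leq j+1$ linearly independent points of $P$. Their Gram matrix has determinant at least $1$ and trace at most $i\Delta^2$. The product of its $i-1$ largest eigenvalues is therefore at most $e\Delta^{2(i-1)}$, and its smallest eigenvalue is at least
\[
\lambda_0:=\frac1{3\Delta^{2j}} .
\]
Compute $s$ as in Algorithm~\ref{algmain} with $\delta=\lambda_0/(n\Delta^2)$. Then $L=O(L_0)$ and $\lambda\leq\lambda_0<1$. Assume that no round fails. We claim that $2s$ is a $0$-sensitivity bound for $P$.

If $\opt>0$, some optimal cluster contains $j+1$ independent points. Then $\opt\geq\lambda_0\geq\lambda$, and the claim follows.

Suppose that $\opt=0$. Every chosen pair has $\cost(Y,V)=0$, so $p'=p$ and \Split{} runs on integer points. No point remains after the loop, since $\lambda<1$. Fix $p$ and $S$, and take $Y$ and $u$ from the proof of Lemma~\ref{spread}, applied to the spread set that contains $p$. The vector $u$ lies in the span of at most $j$ independent points of $Y\cup\{p\}$, so
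\[
\lambda\norm{u}^2\leq\lambda_0\norm{u}^2\leq\sum_{x\in Y}\ip{u}{x}^2+\ip{u}{p}^2\leq\cost(P,S)+\ip{u}{p}^2 .
\]
With \eqref{spreadeq} this gives $\ip{u}{p}^2\leq\sigma(p)\big(2\cost(P,S)+\ip{u}{p}^2\big)$. If $\sigma(p)\leq1/2$, we conclude that $\dist^2(p,S)\leq4\sigma(p)\cost(P,S)$. If $\sigma(p)>1/2$, the same inequality is trivial. Since $s\geq4\sigma$, the claim is proved, and Lemma~\ref{sampling} with $\lambda=0$ gives the coreset.

For affine queries, use the lifting of Corollary~\ref{affine} with $R=\Delta$. The lifted points are integer vectors of norm at most $2\Delta$. The same argument turns a $0$-sensitivity bound for $\tilde P$ into one for $P$.
\end{proof}

\section{Lower bound}
In this section we construct inputs in which every point can be isolated by a query; see Lemma~\ref{cantor}. Isolating a point of a hierarchical set, one level at a time, is the idea behind the exponential lower bound of~\cite{HP06}. Here the hierarchy is distributed over $j-1$ coordinates, and each level contracts only as much as the number of points below it requires. This makes the construction match the steps of Theorem~\ref{total}.

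\begin{Lemma}\label{cantor}
Let $j\geq2$ and $g=j-1$. Let $b\geq2$ and $\ell\geq1$ be integers such that
\begin{equation}\label{budget}
\ell(b-1)\leq k\qquad\text{and}\qquad\frac{\ell^2\ln b}{2g}+32\,\ell\ln k\leq L .
\end{equation}
There is a set $P\subset\mathbb{Z}^{j+1}$ of $b^\ell$ points with $W(P)\leq1/\delta$ for which the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Every $(1/2,\delta)$-coreset of $P$ contains all of $P$.
\item Suppose that each $P'\subseteq P$ is encoded so that, for every query $S$, the encoding determines $\cost(P',S)$ up to an error of $\frac12(\cost(P',S)+\delta W(P'))$. Then some encoding has $\Omega(b^\ell)$ bits.
\end{enumerate}
The same holds for affine queries, with $j\geq1$ and $g=j$.
\end{Lemma}
\begin{proof}
\emph{The points.} Assign level $i\in\{1,\ldots,\ell\}$ to the coordinate $c(i)\in\{1,\ldots,g\}$ with $c(i)\equiv i\pmod g$. Let
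\[
\rho_i=\Big\lceil8\sqrt\ell\;b^{(\ell-i+3)/2}\Big\rceil,\qquad
D_i=\begin{cases}1&\text{if }i+g>\ell,\\ \rho_iD_{i+g}&\text{otherwise.}\end{cases}
\]
For a word $a\in\{0,\ldots,b-1\}^\ell$ let $x(a)=\sum_ia_iD_i\,e_{c(i)}\in\mathbb{Z}^g$. Since $\rho_i\geq2b$, downward induction on $i$ gives
\begin{equation}\label{digits}
a_iD_i+a_{i+g}D_{i+g}+\cdots\leq bD_i .
\end{equation}
So all the coordinates lie in $[0,\Lambda]$, where $\Lambda=b\max_iD_i$. Let $P$ consist of the points $p(a)=(x(a),\Lambda,0)\in\mathbb{Z}^{j+1}$.

\emph{The queries.} Fix a word $a$. For each level $i$ and digit $v\neq a_i$, define
\[
o_{i,v}=vD_i+\sum_{i'<i,\ c(i')=c(i)}a_{i'}D_{i'},\qquad f_{i,v}(x)=\frac{x_{c(i)}-o_{i,v}}{D_i}.
\]
If a word $a'$ agrees with $a$ on the levels before $i$, then by \eqref{digits},
\[
f_{i,v}(x(a'))=a_i'-v+\theta\qquad\text{for some }0\leq\theta\leq b/\rho_i\leq1/2 .
\]
In particular $|f_{i,v}(x(a))|\geq1/2$ for all $i$ and $v$. If $a'$ first differs from $a$ at level $i$, then $v=a_i'$ gives
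\[
f_{i,v}(x(a'))^2\leq\frac{b^2}{\rho_i^2}\leq\frac1{64\,\ell\,b^{\ell-i+1}} .
\]
There are fewer than $b^{\ell-i+1}$ such words for each $i$.

We have $f_{i,v}(x)=\ip{u}{(x,\Lambda)}$ for $u=(e_{c(i)},-o_{i,v}/\Lambda)/D_i\in\REAL^j$. As $0\leq o_{i,v}\leq\Lambda$, we have $\norm{u}^2\leq2$. The hyperplane of $\REAL^{j+1}$ with unit normal $\big(u/\sqrt2,\sqrt{1-\norm{u}^2/2}\big)$ has dimension $j$, and its squared distance from $p(a')$ is $f_{i,v}(x(a'))^2/2$. Let $S_a$ be the union of these $\ell(b-1)\leq k$ hyperplanes. Then
\begin{equation}\label{isolate}
\dist^2(p(a),S_a)\geq\frac18,\qquad\sum_{a'\neq a}\dist^2(p(a'),S_a)\leq\frac1{128}.
\end{equation}

\emph{The mass.} From $\ell\leq k$ and $b\leq2k$ we get $\rho_i\leq26k^2b^{(\ell-i)/2}$. Over the levels of one coordinate, the numbers $\ell-i$ sum to at most $\ell+\ell^2/(2g)$. Hence
\[
2\ln\max_iD_i\leq\Big(\ell+\frac{\ell^2}{2g}\Big)\ln b+2\ell\ln(26k^2).
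\]
Each point has at most $\ell+1$ nonzero coordinates, so $W(P)\leq b^\ell(\ell+1)\Lambda^2$. Since $k\geq2$, we have $b\leq k^2$, $26k^2\leq k^7$ and $256(\ell+1)\leq k^{10}$. Therefore
\[
\ln\big(256\,W(P)\big)\leq\frac{\ell^2\ln b}{2g}+(2\ell+2)\ln b+14\,\ell\ln k+10\ln k\leq\frac{\ell^2\ln b}{2g}+32\,\ell\ln k\leq L,
\]
that is, $\delta W(P)\leq1/128$.

\emph{Proof of (ii).} By \eqref{isolate}, a valid estimate of $\cost(P',S_a)$ is at least $15/256$ if $p(a)\in P'$, and at most $4/256$ otherwise. So all the $2^{b^\ell}$ subsets have different encodings.

\emph{Proof of (i).} Let $(C,w)$ be a $(1/2,\delta)$-coreset, let $p(a)\in C$, and put $y=\dist^2(p(a),S_a)\geq1/8$. The query $S_a$ gives $w(p(a))\,y\leq\frac32y+\frac4{256}$, so every weight is at most $2$. If some $p(a)$ were missing from $C$, the weighted cost of $C$ for $S_a$ would be at most $2/128$. But it must be at least $15/256$.

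\emph{Affine queries.} Take $g=j$, the points $(x(a),0)\in\mathbb{Z}^{j+1}$, and the affine hyperplanes
\[
\Big\{(x,y):f_{i,v}(x)/\sqrt2+y\sqrt{1-1/(2D_i^2)}=0\Big\}.
\]
The distances are as before. With $R^2=\ell\Lambda^2$, the bound on $W(P)$ also bounds $nR^2$, and the rest of the proof is unchanged.
\end{proof}

\begin{Theorem}[Optimal size]\label{tight}
Let $j\geq2$. Let $N$ be the least integer such that every finite set of points, in every dimension, has a $(1/2,\delta)$-coreset of size at most $N$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $\ln L=o(\ln k)$ and $j\ln k=o(L)$, then
\[
\ln N=(1+o(1))\sqrt{2(j-1)L\ln k}.
\]
For affine queries and $j\geq1$, the same holds with $j$ in place of $j-1$.
\item If $k\geq L^2$ and $\Phi=\min\{L,\sqrt{jL\ln k}\}$, then
\[
\Phi/128-\ln k\;\leq\;\ln N\;\leq\;O\big(\Phi+\ln(kj)\big).
\]
\end{enumerate}
\end{Theorem}
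\begin{proof}
Let $g=j-1$ for linear queries and $g=j$ for affine queries.

(i) Under the assumptions, $\ln\lceil2kL\rceil=(1+o(1))\ln k$ and $\ln(kjL)=o(\sqrt{gL\ln k})$. The upper bound thus follows from Theorem~\ref{main} and Corollary~\ref{affine}. For the lower bound let
\[
\ell=\Big\lfloor\sqrt{2gL/\ln k}\Big\rfloor-32g=(1-o(1))\sqrt{2gL/\ln k},\qquad b=\lceil k/\ell\rceil .
\]
Then
\[
\frac{\ell^2\ln k}{2g}+32\,\ell\ln k\leq\frac{(\ell+32g)^2\ln k}{2g}\leq L .
\]
In particular $\ell\leq L<k$, so $2\leq b\leq k$ and \eqref{budget} holds. Lemma~\ref{cantor} gives $\ln N\geq\ell(\ln k-\ln L)=(1-o(1))\sqrt{2gL\ln k}$.

(ii) The function $\norm{p}^2/(\delta W(P))$ is a $\delta W(P)$-sensitivity bound with total $1/\delta$. So Lemma~\ref{sampling} gives $\ln N=O(L+\ln(kj))$, while Theorem~\ref{main} gives $\ln N=O(\sqrt{jL\ln k}+\ln(kj))$. For the lower bound let
\[
\ell=\Big\lfloor\min\Big\{\sqrt{gL/\ln k},\ \frac L{64\ln k}\Big\}\Big\rfloor ,
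\]
so that $(\ell+1)\ln k\geq\Phi/64$. If $\ell=0$ there is nothing to prove. Otherwise let $b=\lceil k/\ell\rceil$. Each of the two terms in \eqref{budget} is at most $L/2$, and $\ell\leq L\leq\sqrt k$. Lemma~\ref{cantor} gives $\ln N\geq\frac12\ell\ln k\geq\Phi/128-\ln k$.
\end{proof}

The hard inputs have integer coordinates. With $\delta=\Delta^{-2}$, those of part (ii) consist of at most $\Delta^2$ points of norm at most $\Delta$. Every $(1/2,0)$-coreset is also a $(1/2,\delta)$-coreset. Hence, for fixed $j\geq2$ and $\ln^2(2\Delta^2)\leq k\leq\Delta^{o(1)}$, Corollary~\ref{integer} is optimal up to the constant in its exponent: over inputs with $n\leq\Delta^2$, the worst-case size of a $(1/2,0)$-coreset for linear queries is $\exp\big(\Theta(\sqrt{\log k\cdot\log\Delta})\big)$.

\end{document}
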